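\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\ex}{{\rm e}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cK}{{\mathcal K}}
\allowdisplaybreaks

\begin{document}
\title[Detection boundaries for distance covariance]{Detection boundaries for the distance covariance of discretely observed random fields}
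\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ iid copies of a pair of random fields on the $d$-dimensional unit cube, each observed at $p$ locations. For all $n$ and $p$ we find, up to constant factors, the smallest distance covariance of order $\beta\in(0,2)$ that a test of independence can detect. Let the fields have smoothness $s$ in $L^k$ and put $\kappa=s/d+1/2-1/k$. The boundary is $n^{-1}+p^{-\beta s/d}$ if all copies share deterministic locations and $n^{-1}+p^{-\beta\kappa}$ if they share random locations. It is $n^{-1}+(p\min(p,\log n))^{-\beta\kappa}$ if the locations may change between copies, even adaptively. If $s>0$ and each copy is observed at the points of its own Poisson process of fixed intensity, independence can still be tested with uniform power, and the boundary is $(\log\log n/\log n)^{2\beta\kappa}$.\\
Keywords: Distance covariance, random field, independence test, minimax rate, sampling design
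\end{abstract}
\subjclass{Primary 62G10; Secondary 62C20 62M40 62R10}
\maketitle

\section{Introduction to the problem}
\subsection{Distance covariance for random fields and literature review}
Let $X,Y$ be jointly measurable real random fields on $B=(0,1]^d$, and let $(X_i,Y_i)$ be iid copies of $(X,Y)$. We write $\|\cdot\|_k$ for the norm of $L^k(B)$, and $\|\cdot\|$ for the norm of $L^2(B)$ or of any other Hilbert space. The {\em distance covariance} of order $\beta\in(0,2)$ is
\begin{align*}
T_\beta(X,Y)&=\E[\|X_1-X_2\|^\beta\|Y_1-Y_2\|^\beta]+\E[\|X_1-X_2\|^\beta]\,\E[\|Y_1-Y_2\|^\beta]\\
&\quad-2\,\E[\|X_1-X_2\|^\beta\|Y_1-Y_3\|^\beta]\,.
\end{align*}
It is nonnegative and vanishes exactly when $X,Y$ are independent; see Sz\'ekely et al. \cite{srb}, Lyons \cite{lyons} and Dehling et al. \cite{dmmst}. Its value at the empirical law of $n$ copies is denoted by $T_{n,\beta}(X,Y)$.

In practice each copy is seen at only $p$ locations. Dehling et al. \cite{dmmst} for $d=1$, and Matsui et al. \cite{mmrt} for general $d$, showed that a fine enough lattice leaves the null limit of $n\,T_{n,\beta}$ unchanged. For increments with variance $O(|u-v|^{2s})$ they require $p/n^{d/(s(\beta\wedge1))}\to\infty$. For uniform random locations shared by all copies, \cite{mmrt} proves consistency and justifies the bootstrap. For cell averages of such observations it obtains the lattice rate with $p/\log p$ in place of $p$. Locations which vary from copy to copy, suggested by the Poisson construction in Matsui et al. \cite{mms}, are mentioned in \cite{mmrt} but set aside. These results do not tell us which alternatives can be detected with $p$ locations, or how the locations should be chosen.

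To our knowledge, these questions have remained open. Minimax results for kernel measures of dependence, such as \cite{albert,kbw,cks}, assume complete observations. For discretely observed curves, Miao et al. \cite{miao} and Wynne and Duncan \cite{wynne} study kernel tests applied to reconstructed paths. Optimal rates under discrete sampling are known for parameters such as the mean function; see Cai and Yuan \cite{caiyuan}, who compare common and independent locations, and the recent paper \cite{patilea}. For sparse data, Zhu and Wang \cite{zhuwang} argue that hypotheses about the full law are out of reach, and they test marginal distributions instead.

\subsection{Sampling designs and their detection boundaries}\label{subsec:designs}
Each of $n\ge3$ copies is observed, without noise, at no more than $p\ge2$ locations. We distinguish four families of designs.
\begin{itemize}
\item {\bf det}: all copies share the same deterministic locations, for example a lattice.
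\item {\bf com}: all copies share the same random locations, which are independent of the fields and may have any distribution.
\item {\bf ind}: every copy has its own $p$ iid uniform locations.
\item {\bf all}: the locations are arbitrary. They may be randomized and chosen one after another, using all values seen so far.
\end{itemize}
Fix $\alpha\in(0,1/2)$. Let $\cF$ be the class of pairs with smoothness $s\in[0,1]$ in $L^k$, $k\in[2,\infty]$, defined in Section~\ref{subsec:cond}. The {\em detection boundary} of a family is the infimum of those $\rho>0$ for which some design in the family admits a (randomized) test with the following two properties. It rejects with probability at most $\alpha$ for every independent pair in $\cF$, and with probability at least $1-\alpha$ for every pair in $\cF$ with $T_\beta(X,Y)\ge\rho$.

With $\sigma=s/d$ and $\kappa=\sigma+1/2-1/k$ we prove that, uniformly in $n$ and $p$,
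\begin{equation}\label{eq:summary}
\rho_{\rm det}\asymp\frac1n+p^{-\beta\sigma},\qquad
\rho_{\rm com}\asymp\frac1n+p^{-\beta\kappa},\qquad
\rho_{\rm all}\asymp\frac1n+\big(p\,(p\wedge\log n)\big)^{-\beta\kappa}.
\end{equation}
For $s>0$ we also show that $\rho_{\rm ind}\asymp\rho_{\rm all}$ if $k=2$, or if $p$ is at most a small power of $n$. This yields the boundary for Poisson locations of fixed intensity. Our tests have level $\alpha$ for all independent pairs and all sample sizes, and they do not use $s$ or $k$.

By \eqref{eq:summary}, random locations beat every lattice by a power of $p$ as soon as $k>2$. Take $\beta=1$ and paths that are H\"older continuous of order $1/2$. In the plane, the boundary $n^{-1}$ of complete observations is reached if and only if $p$ is at least of order
\[
n^4\quad({\bf det}),\qquad n^{4/3}\quad({\bf com}),\qquad n^{4/3}/\log n\quad({\bf all}).
\]
In dimension $d$ a lattice needs $n^{2d}$ points, while $n^2$ random points always suffice.

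Several of our tools come from other problems. The gain from stratified random quadrature goes back to Bakhvalov \cite{bakhvalov} and Haber \cite{haber}. The exponent $\kappa$ appears in the randomized computation of the norm of a single function; see Heinrich \cite{heinrich}. The quantity $p\,(p\wedge\log n)$ governs the estimation of binomial mixtures; see Vinayak et al. \cite{vinayak}. Analytic continuation in the sampling rate is used for population recovery by Moitra and Saks \cite{moitra} and Polyanskiy et al. \cite{psw}. Our least favorable distributions are a variant of \v Spalek's dual polynomial \cite{spalek}.

\subsection{Organization of the paper}
We treat
\begin{enumerate}
\item[(i)] deterministic and random common locations in Section~\ref{sec:common},
\item[(ii)] arbitrary designs in Section~\ref{sec:all},
\item[(iii)] independent and Poisson locations in Section~\ref{sec:ind}.
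\end{enumerate}
All lower bounds are proved in Section~\ref{sec:lower}. The propositions behind the upper bounds are proved in Sections~\ref{sec:proof1}--\ref{sec:proof3}.

\section{Random field at common locations}\label{sec:common}
\subsection{Technical conditions}\label{subsec:cond}
Let $\cM=\{2^{jd}:j\ge0\}$. For $m\in\cM$ we divide $B$ into $m$ congruent half-open cubes, the {\em $m$-cells}. For a function $z$ on $B$, let $z^{(m)}$ be the step function which equals, on each $m$-cell, the value of $z$ at the upper corner. Let $P_mz$ be the step function of cell averages. Then $\|z-P_mz\|_k\le2\|z-z^{(m)}\|_k$.

We fix $0<\beta<b\le2$, $s\in[0,1]$ and $k\in[2,\infty]$. The class $\cF$ consists of the pairs satisfying the following condition.\\[2mm]
{\bf Condition (C).} For $Z=X$ and $Z=Y$:
\begin{enumerate}
\item[(C1)] {\em Moments.} $\E[\|Z\|^{2b}]\le1$.
\item[(C2)] {\em Smoothness.} $\E[\|Z-Z^{(m)}\|_k^{2b}]\le m^{-2b\sigma}$ for all $m\in\cM$.
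\end{enumerate}
The letter $c$ stands for positive constants which may change from line to line. They, and the constants in $\asymp$, depend only on $d,s,k,b,\beta,\alpha$. Note that $T_\beta\le c$ on $\cF$.

We decompose $T_\beta$ into scales. Put $\Delta=P_{X,Y}-P_X\otimes P_Y$ and $\mu=P_{X,Y}+P_X\otimes P_Y$. Write
\[
\Delta^2[f]=\iint f(x,y,x',y')\,\Delta(dx,dy)\,\Delta(dx',dy')\,,
\]
and define $\mu^2[f]$ in the same way. Both marginals of $\Delta$ vanish, so
\begin{equation}\label{eq:vanish}
\Delta^2[f]=0\quad\mbox{if $f$ does not depend on one of its four arguments.}
\end{equation}
Let $K_r(z)=1-\exp(-\|z\|^2/r^2)$. Then $\|z\|^\beta=\int_0^\infty K_r(z)\,\tau(dr)$ with $\tau(dr)=c_\beta r^{\beta-1}dr$. Choose a Hilbert space valued map $\Phi_r$ with $\langle\Phi_r(x),\Phi_r(x')\rangle=1-K_r(x-x')$. By \eqref{eq:vanish},
\begin{equation}\label{eq:H}
H(r,r'):=\Delta^2[K_r(x-x')K_{r'}(y-y')]=\Big\|\int\Phi_r(x)\otimes\Phi_{r'}(y)\,d\Delta\Big\|^2\ge0\,.
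\end{equation}
This is the criterion of Gretton et al. \cite{gretton} for Gaussian kernels. For $R\ge0$ set
\[
T_{>R}=\int_R^\infty\!\!\int_R^\infty H(r,r')\,\tau(dr)\,\tau(dr')\,.
\]
Fubini's theorem gives $T_\beta(X,Y)=\Delta^2[\|x-x'\|^\beta\|y-y'\|^\beta]=T_{>0}$.

Next we turn random locations into step functions. Let $m_0$ be the largest element of $\cM$ with $m_0\le p$, and let $U_1,\dots,U_{p'}$ be iid uniform on $B$, where $p'=\lfloor p/2\rfloor$. Starting from $B$, split a cube into its $2^d$ children whenever its volume exceeds $1/m_0$ and every child contains one of the $U_j$. This yields a random partition $\cP$ of $B$. For $C\in\cP$ let $U_C$ be the point in $C$ with the smallest index, and put
\begin{equation}\label{eq:hat}
\wh z=\sum_{C\in\cP}z(U_C)\,\1_C\,.
\end{equation}
Given $p$ uniform locations, we use $p'$ of them for $\wh X$ and another $p'$, denoted by $V_j$, for $\wh Y$. We consider three schemes, each with a resolution $\vep_0$.
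\begin{enumerate}
\item[(L)] {\em Lattice:} $(\wh X_i,\wh Y_i)=(X_i^{(m_0)},Y_i^{(m_0)})$ and $\vep_0=p^{-\sigma}$.
\item[(U)] {\em Common uniform locations:} we use \eqref{eq:hat} with the same locations for all $i$, and $\vep_0=p^{-\kappa}$.
\item[(I)] {\em Independent uniform locations:} we use \eqref{eq:hat} with new locations for each $i$, and $\vep_0=p^{-\sigma}$.
\end{enumerate}
The {\em permutation test} rejects if $T_{n,\beta}(\wh X,\wh Y)$ exceeds the $(1-\alpha)$-quantile of its values under all permutations of $\wh Y_1,\dots,\wh Y_n$. In each scheme it has level $\alpha$, by exchangeability.

\begin{proposition}\label{prop:coarse}
Assume {\rm (C)} and let $R\ge0$. In each of the schemes {\rm (L), (U), (I)} the permutation test rejects with probability at least $1-\alpha$ provided
\[
T_{>R}\ge c\,\big(n^{-1}+\vep_0^\beta\,(1\wedge(\vep_0/R))^{b-\beta}\big)\,.
\]
\end{proposition}
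For the proof see Section~\ref{sec:proof1}. In scheme (U) the paths are only recovered to within $p^{-\sigma}$, but the distances between them are accurate to within $p^{-\kappa}$.

\subsection{Some examples}
In each example, (C) holds after the field is multiplied by a suitable constant.
\begin{example}
If the H\"older norm of order $s$ of $Z$ has a finite moment of order $2b$, we may take $k=\infty$. Then $\kappa=s/d+1/2$.
\end{example}
\begin{example}
Let $2\le k<\infty$. Suppose that $\sup_u\E[|Z(u)|^k]<\infty$ and $\E[|Z(u)-Z(v)|^k]\le c|u-v|^{ks}$. By Fubini's theorem and Jensen's inequality we may take $b=2\wedge(k/2)$. The Brownian sheet ($s=1/2$) and the L\'evy fractional Brownian field with Hurst index $s$ satisfy this for every finite $k$.
\end{example}
\begin{example}
If $\E[\sup_u|Z(u)|^{2b}]<\infty$, we may take $s=0$ and $k=\infty$, so $\kappa=1/2$ in every dimension. This covers symmetric stable L\'evy sheets whose index exceeds $2\beta$.
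\end{example}

\subsection{Main result for common locations}
\begin{theorem}\label{thm:common}
For all $n\ge3$ and $p\ge2$:
\begin{enumerate}
\item[\rm 1.] $\rho_{\rm det}\asymp n^{-1}+p^{-\beta\sigma}$, and the permutation test in scheme {\rm (L)} attains this rate.
\item[\rm 2.] $\rho_{\rm com}\asymp n^{-1}+p^{-\beta\kappa}$, and the permutation test in scheme {\rm (U)} attains this rate.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $R=0$ in Proposition~\ref{prop:coarse}. The lower bounds are in Proposition~\ref{prop:lower}.
\end{proof}
Thus the iid uniform locations of \cite{mmrt} are optimal among all common designs, when the observations are weighted as in \eqref{eq:hat}.

\section{Random field at changing locations}\label{sec:all}
\subsection{Technical preparations}
Put
\[
L=p\wedge\log n\,,\qquad\vep=(pL)^{-\kappa},\qquad Q=\lceil n^{1/25}\rceil\,.
\]
We want to detect dependence at scales down to $\vep$, although distances of this size cannot be estimated from $p$ locations.

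Fix an even $C^\infty$ function $g$, nondecreasing on $[0,\infty)$, such that $g(t)\le t^2$ for all $t$, $g(t)=t^2$ for $|t|\le1/2$, and $g(t)=1/2$ for $|t|\ge1$. For $\theta=(w,h,h')$ with $h,h'>0$ define
\begin{gather*}
\cK_\theta(z,z')=\exp\Big(-\frac{wp}8\int_B\big(g(z(u)/h)+g(z'(u)/h')\big)\,du\Big)\,,\\
F(\theta)=\Delta^2[\cK_\theta(x-x',y-y')]\,.
\end{gather*}
Let $\Theta$ be the set of $\theta$ for which $w\in[1/2,1]$ and $\log h,\log h'\in[-Q,Q]$ are all integer multiples of $1/Q$. Then $\#\Theta\le c\,Q^5$.

For $w\in[1/2,1]$ the kernel $\cK_\theta$ can be estimated from $p$ uniform locations. Let $\gamma_w=-\log(1-wg)$, draw independent Poisson variables $N,N'$ with mean $p/8$, and put
\[
S(z)=\sum_{j\le N\wedge p'}\gamma_w(z(U_j)/h)\,,\qquad S'(z')=\sum_{j\le N'\wedge p'}\gamma_w(z'(V_j)/h')\,.
\]
The Laplace functional of the Poisson process and the bound $\P(N>p/2)\le\ex^{-p/4}$ give
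\begin{equation}\label{eq:unbiased}
\big|\E[\ex^{-S(z)-S'(z')}]-\cK_\theta(z,z')\big|\le2\,\ex^{-p/4}\,.
\end{equation}
The next result says that dependence at small scales shows up in one of the quantities $F(\theta)$.

\begin{proposition}\label{prop:fine}
Assume {\rm (C)} and $\log p\le c\log n$. Let $a_0\in(0,1/100]$ and $\zeta=\ex^{-a_0L}$. There are $a_1,c>0$, depending also on $a_0$, with the following property. If $L\ge c$, $R=\vep\,\ex^{a_1L}$ and $T_\beta(X,Y)-T_{>R}\ge c\,\vep^\beta$, then
\begin{equation}\label{eq:signal}
|F(\theta)|\ge3\zeta\quad\mbox{for some $\theta\in\Theta$ with }h\wedge h'\ge\vep\sqrt p/2\,.
\end{equation}
\end{proposition}
We prove this in Section~\ref{sec:proof2}. We will often use that
\begin{equation}\label{eq:small}
\zeta\ge n^{-1/100}\qquad\mbox{and}\qquad Q^{-1}+\ex^{-p/4}=o(\zeta)\,,\quad L\to\infty\,.
\end{equation}
The tests based on \eqref{eq:signal} are calibrated by iid symmetric signs $\chi_l$.

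\begin{lemma}\label{lem:sign}
Let $W_1,\dots,W_{n'}$ be iid continuous random functions on a compact metric space, with $|W_l|\le1$. Let $\alpha'\in(0,1)$ and
\[
\Gamma=\sup_v\Big|\frac1{n'}\sum_lW_l(v)\Big|\,,\qquad\Gamma^*=\E\Big[\sup_v\Big|\frac1{n'}\sum_l\chi_lW_l(v)\Big|\;\Big|\;(W_l)\Big]\,.
\]
If $W_1$ and $-W_1$ have the same law, then $\P(\Gamma>\Gamma^*/\alpha')\le\alpha'$. If $|\E[W_1(v)]|\ge\zeta/2$ for some $v$, then
\[
\P(\Gamma\le\Gamma^*/\alpha')\le\frac{16}{n'\zeta^2}+\frac{4\,\E[\Gamma^*]}{\alpha'\zeta}\,.
\]
\end{lemma}
\begin{proof}
In the first case, replacing $W_l$ by $\chi_lW_l$ changes neither the law of the sample nor $\Gamma^*$. Now apply Markov's inequality given $(W_l)$. In the second case, bound $\P(\Gamma\le\zeta/4)$ by Chebyshev's inequality and $\P(\Gamma^*\ge\alpha'\zeta/4)$ by Markov's inequality.
\end{proof}

\subsection{Main result for arbitrary designs}
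\begin{theorem}\label{thm:all}
For all $n\ge3$ and $p\ge2$,
\[
\rho_{\rm all}\asymp n^{-1}+\big(p\,(p\wedge\log n)\big)^{-\beta\kappa}\,.
\]
The rate is attained by a non-adaptive design: half of the copies share $p$ uniform locations, and the other half is divided into blocks of four, each block with its own $p$ uniform locations.
\end{theorem}
\begin{proof}
The lower bound is in Proposition~\ref{prop:lower}. If $\kappa=0$ or $L$ is bounded, the claimed rate is of constant order and the upper bound is trivial. If $p^{\beta\kappa}\ge n$, Theorem~\ref{thm:common} applies to the first half. So we assume that $L$ is large and $\log p\le c\log n$.

On the first half we run the permutation test at level $\alpha/2$. For $\theta\in\Theta$ and a block with copies numbered $1,\dots,4$, put $A_{ij}=\ex^{-S(X_i-X_j)}$ and $A'_{ij}=\ex^{-S'(Y_i-Y_j)}$, using the locations and Poisson variables of this block. Following the four-point formula for distance covariance in \cite{bergsma}, let
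\[
W=\tfrac14\,(A_{12}+A_{34}-A_{13}-A_{24})\,(A'_{12}+A'_{34}-A'_{13}-A'_{24})\,.
\]
Exchanging $X_2$ and $X_3$ changes the sign of $W$, so $W$ is symmetric under independence. In general, \eqref{eq:unbiased} gives
\[
\E[W]=\E[A_{12}A'_{12}+A_{12}A'_{34}-2A_{12}A'_{13}]=F(\theta)+O(\ex^{-p/4})\,.
\]
For every $\theta\in\Theta$ we apply Lemma~\ref{lem:sign} to the $n'\asymp n$ blocks, with a one-point index set and $\alpha'=\alpha/(2\#\Theta)$. We reject if the permutation test rejects or if $\Gamma>\Gamma^*/\alpha'$ for some $\theta$. The level is at most $\alpha$.

Now let $T_\beta\ge c\,(n^{-1}+\vep^\beta)$ for a large $c$, and take $R$ from Proposition~\ref{prop:fine} with $a_0=1/100$. Suppose first that $T_{>R}\ge T_\beta/2$. Since $\vep_0/\vep=L^\kappa$ in scheme (U), we have
\begin{equation}\label{eq:split}
\vep_0^b\,R^{\beta-b}=\vep^\beta\,(\vep_0/\vep)^b\,\ex^{-(b-\beta)a_1L}\le c\,\vep^\beta\,,
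\end{equation}
and Proposition~\ref{prop:coarse} gives the required power. Otherwise \eqref{eq:signal} holds, and $|\E[W]|\ge\zeta$ for this $\theta$. As $\Gamma^*\le(n')^{-1/2}$, Lemma~\ref{lem:sign} bounds the probability of accepting by $c\,Q^5n^{-1/2}\zeta^{-1}$. This tends to zero by \eqref{eq:small}.
\end{proof}

\section{Random field at independent locations}\label{sec:ind}
\subsection{Technical preparations}
In the design {\bf ind} no two copies are seen at the same point, so the block statistics are not available. Instead we compare each copy with a family of fixed functions.

\begin{proposition}\label{prop:centres}
Assume {\rm (C)}, $s>0$ and $\log p\le c\log n$, and put $a_0=\sigma/(100\,(1+1/b))$. There is a level $\alpha$ test for the design {\bf ind}, depending only on $n,p,d,\alpha$, which rejects with probability at least $1-\alpha$ whenever $L\ge c$, $p^{-\sigma}/\vep\le L^2\ex^{a_0L}$ and \eqref{eq:signal} holds.
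\end{proposition}
The test is constructed in Section~\ref{sec:proof3}. We make no claim about its computational cost.

\subsection{Main result for independent locations}
\begin{theorem}\label{thm:ind}
Let $s>0$. There is $a_2>0$ such that
\[
\rho_{\rm ind}\asymp n^{-1}+\big(p\,(p\wedge\log n)\big)^{-\beta\kappa}\qquad\mbox{whenever}\quad p^{1/2-1/k}\le n^{a_2}\,.
\]
In particular, for $k=2$ this holds for all $n$ and $p$.
\end{theorem}
\begin{proof}
Clearly $\rho_{\rm ind}\ge\rho_{\rm all}$. For the upper bound we combine the permutation test in scheme (I) with the test of Proposition~\ref{prop:centres}, both at level $\alpha/2$. We may again assume that $L$ is large. We may also assume $p^{\beta\sigma}\le n$, since otherwise Proposition~\ref{prop:coarse} with $R=0$ suffices.

Take $a_0$ from Proposition~\ref{prop:centres}, then $a_1$ and $R$ from Proposition~\ref{prop:fine}, and put $a_2=a_0\wedge((b-\beta)a_1/(2b))$. Both for $L=p$ and for $L=\log n$,
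\[
\vep_0/\vep=p^{1/2-1/k}L^\kappa\le L^2\,\ex^{a_2L}\,.
\]
Hence \eqref{eq:split} remains valid. Let $T_\beta\ge c\,(n^{-1}+\vep^\beta)$. If $T_{>R}\ge T_\beta/2$ we apply Proposition~\ref{prop:coarse}, and otherwise Propositions~\ref{prop:fine} and~\ref{prop:centres}.
\end{proof}

Let $\rho_{\rm Poi}$ be the detection boundary when each copy is observed at the points of its own homogeneous Poisson process with intensity $p\ge1$.
\begin{corollary}
Let $s>0$ and $p^{1/2-1/k}\le n^{a_2/2}$. Then
\[
\rho_{\rm Poi}\asymp\begin{cases}
\Big(\dfrac{\log(\ex\,p^{-1}\log n)}{\log n}\Big)^{2\beta\kappa}, & 1\le p\le\log n\,,\\[3mm]
n^{-1}+(p\log n)^{-\beta\kappa}, & p\ge\log n\,.
\end{cases}
\]
\end{corollary}
\begin{proof}
We may take $n$ large. Put $x=1\vee(p^{-1}\log n)$ and $p_*=px/\log(\ex x)$. The claim is that $\rho_{\rm Poi}$ has the order of $\rho_{\rm all}$ with $p_*$ in place of $p$. Let $N$ be Poisson with mean $p$.

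The bounds $\P(N\ge j)\le(\ex p/j)^j$, $j>p$, and $\log(\ex x)\le\sqrt{\ex x}$ give $\P(N\ge\ex^2p_*)\le n^{-3}$. So, outside an event of probability $n^{-2}$, no copy has more than $\ex^2p_*$ locations. The lower bound follows from Theorem~\ref{thm:all} with a slightly larger $\alpha$.

Put $j=\lfloor p_*/8\rfloor$. If $j\le p/2$, then $\P(N\ge j)\ge1/2$, and with probability tending to one at least $n/3$ copies have $j$ or more locations. If $j>p/2$, then $p_*\le\log n$ and
\[
\P(N=j)\ge\ex^{-p}(p/j)^j\ge(\ex x)^{-2j}\ge n^{-1/4}\,.
\]
In this case at least $\sqrt n$ copies have $j$ or more locations, with probability tending to one, and $n^{-1/2}\le c\,p_*^{-2\beta\kappa}$. In both cases we apply Theorem~\ref{thm:ind}, with $\alpha/2$, to these copies.
\end{proof}

\begin{remark}
For bounded $p$, Theorem~\ref{thm:all} shows that the boundary stays away from zero under every design. This agrees with the view of \cite{zhuwang}. For Poisson counts with a fixed mean the boundary does tend to zero, at the rate $(\log\log n/\log n)^{2\beta\kappa}$.
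\end{remark}
\begin{remark}
For $k>2$ the restrictions in Theorem~\ref{thm:ind} cannot simply be dropped, because $\rho_{\rm ind}\ge c\,(np^2)^{-\beta\sigma}$ by Proposition~\ref{prop:lower}. Hence $\rho_{\rm ind}\asymp1$ for $s=0$. For $d=2$, $s=1/2$, $k=\infty$, $\beta=1$ and $p\asymp n^{4/3}$ we get $\rho_{\rm ind}\ge c\,n^{-11/12}$, whereas $\rho_{\rm com}\asymp n^{-1}$. We have not determined $\rho_{\rm ind}$ for $k>2$ in the range where $p^{1/2-1/k}>n^{a_2}$ and $p^{\beta\sigma}<n$.
\end{remark}

\section{Lower bounds}\label{sec:lower}
\begin{proposition}\label{prop:lower}
Every detection boundary is at least $c/n$, even for complete observations. Moreover,
\[
\rho_{\rm det}\ge c\,p^{-\beta\sigma},\qquad\rho_{\rm com}\ge c\,p^{-\beta\kappa},\qquad\rho_{\rm all}\ge c\,(pL)^{-\beta\kappa},\qquad\rho_{\rm ind}\ge c\,(np^2)^{-\beta\sigma}.
\]
\end{proposition}
\begin{proof}
Put $\delta=1/2-\alpha$. For each design we exhibit an independent pair and an alternative, or a mixture of alternatives, whose observations are within total variation distance $\delta$. No test can then have both error probabilities at most $\alpha$.

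Throughout, $Y$ is the constant field equal to a Bernoulli$(1/2)$ variable $\xi$. Let $\nu_i$ be the law of $X$ given $\xi=i$, and $\nu=\nu_1-\nu_0$. For any function $x_0$, the Cauchy--Schwarz inequality and $\|\Phi_r(x_0)\|=1$ give
\begin{equation}\label{eq:energy}
T_\beta=\frac18\int\Big\|\int\Phi_r\,d\nu\Big\|^2\tau(dr)\ge\frac18\int\Big(\int\ex^{-\|x-x_0\|^2/r^2}\,\nu(dx)\Big)^2\tau(dr)\,.
\end{equation}
If $X=\xi f$ for a fixed function $f$, then $T_\beta=\|f\|^\beta/4$.

Fix a nonzero Lipschitz function $\psi:\R^d\to[0,1]$ vanishing outside $(0,1)^d$. For $m\in\cM$ let $\psi_1,\dots,\psi_m$ be its rescaled copies on the $m$-cells, and let $f_a=\sum_ja_j\psi_j$ for $a\in\{-1,0,1\}^m$. If $a$ has $J$ nonzero entries, then $\|f_a\|_k\le(J/m)^{1/k}$ and
\[
\|f_a-f_a^{(m')}\|_k\le c\,(J/m)^{1/k}\big(1\wedge(m/m')^{1/d}\big)\le c\,(J/m)^{1/k}(m/m')^\sigma,\qquad m'\in\cM\,.
\]
Hence, for a small constant $c_0$, the field $c_0m^{-\sigma}f_a$ satisfies (C) for every random $a$. Since $2b/k\le2$, so does $c_0m^{1/k-\sigma}f_a$ when $\E[J^2]\le c$.\\[1mm]
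{\bf 1.} {\em Complete observations.} Let $X$ be a constant Bernoulli field with $\P(X=1\mid\xi)=1/2+(2\xi-1)t$. Then $T_\beta=t^2$, and the $\chi^2$-divergence from the case $t=0$ is $4t^2$. Take $t^2=c/n$ with $c$ small.\\[1mm]
{\bf 2.} {\em Deterministic locations.} Take $m\asymp p$ with $m\ge2p$, and let $a$ indicate the cells without a location. The fields $X=c_0m^{-\sigma}\xi f_a$ and $X=0$ produce the same observations, and the former has $T_\beta\ge c\,m^{-\beta\sigma}$.\\[1mm]
{\bf 3.} {\em Common random locations.} Take $m\asymp p$ with $m\ge p/\delta$. Some cell $j$ contains a location with probability at most $\delta$. Compare $X=0$ with $X=c_0m^{1/k-\sigma}\xi\psi_j$, for which $T_\beta\ge c\,m^{-\beta\kappa}$.\\[1mm]
{\bf 4.} {\em Arbitrary designs.} Put $D=3\vee(p\wedge\lceil\log(2n/\delta)\rceil)$ and let $m\in\cM$ be minimal with $m\ge15Dp$. Then $m\ge D^2$ and $m\asymp pL$. Take $\Pi_0,\Pi_1$ from Lemma~\ref{lem:dual}. Given $\xi$, draw $J$ from $\Pi_\xi$, let $a$ be uniform among the $0$--$1$ vectors with $J$ ones, and put $X=c_0m^{1/k-\sigma}f_a$. We compare this pair with the independent pair having the same marginals.

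We have $\|X\|^2=Jt^2$ with $t\asymp m^{-\kappa}$. For $x_0=0$ the inner integral on the right of \eqref{eq:energy} is at least $\Pi_1(\{0\})-\ex^{-t^2/r^2}$. This is bounded below when $r/t$ is small, so $T_\beta\ge c\,m^{-\beta\kappa}$.

An observation of a copy is determined by $\xi$ and the entry of $a$ for the cell containing the location. Given the variables $\xi$ of all copies, the vectors $a$ are independent and each is exchangeable. Whatever rule selects the next new cell of a copy, its entry therefore has the same conditional law as any other unread entry of that copy. It follows that every design can be simulated from $(\xi,a_1,\dots,a_p)$ for each of the $n$ copies. Given $I=a_1+\cdots+a_p$, the order of these entries is uniform. By inclusion--exclusion,
\[
\P(I=i\mid J)=\sum_{j=i}^p(-1)^{j-i}\binom ji\,s_j(J)\,,\qquad s_j(J)=\binom Jj\frac{\binom pj}{\binom mj}\le\frac{(Jp/m)^j}{j!}\,.
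\]
The polynomial $s_j$ has degree $j$, so the terms with $j\le D$ have equal means under $\Pi_0$ and $\Pi_1$. Since $J\le D^2$, the $\ell^1$-distance between the two laws of $I$ is at most
\[
2\sum_{D<j\le p}\frac{(2D^2p/m)^j}{j!}\le2\sum_{D<j\le p}(2\ex Dp/m)^j\le2\,\ex^{-D}\,\1(D<p)\le\delta/n\,.
\]
Summing over the $n$ copies bounds the total variation distance by $\delta$.\\[1mm]
{\bf 5.} {\em Independent locations.} Take $m\asymp np^2$ with $m/(np^2)$ large, and let $X=c_0m^{-\sigma}f_a$. Under the null hypothesis, $a$ is uniform on $\{-1,1\}^m$ and independent of $\xi$. Under the alternative indexed by $v\in\{-1,1\}^m$, the vector $a$ is uniform if $\xi=0$, and $a=\pm v$ with a symmetric sign if $\xi=1$.

Take $x_0=c_0m^{-\sigma}f_v$ and $r\le\|x_0\|/2$ in \eqref{eq:energy}. The integral against $\nu_1$ is at least $1/2$. A uniform $a$ differs from $v$ in fewer than $m/4$ entries with probability at most $\ex^{-m/8}$, so the integral against $\nu_0$ is at most $\ex^{-m/8}+\ex^{-4}\le1/4$. Thus $T_\beta\ge c\,m^{-\beta\sigma}$.

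Join each copy to the cells in which it is observed. The expected number of cycles in this bipartite graph is at most $\sum_{j\ge2}(np^2/m)^j\le\delta$. On a forest, the products of iid symmetric vertex signs along the edges are iid symmetric. So, if $v$ is uniform and the graph is a forest, the observations have their null distribution.
\end{proof}

\section{Proof of Proposition~\ref{prop:coarse}}\label{sec:proof1}
Write
\[
\omega(t)=1\wedge t^{-b},\qquad\eta_t(r,r')=\omega(r/t)\,\omega(r')+\omega(r)\,\omega(r'/t)\,.
\]
Let $|\cdot|_1,|\cdot|_2$ be seminorms with $\E[|X|_1^{2b}]\le c\,t_1^{2b}$ and $\E[|Y|_2^{2b}]\le c\,t_2^{2b}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\mu^2\Big[\Big(1\wedge\frac{|x-x'|_1^b}{r^b}\Big)\Big(1\wedge\frac{|y-y'|_2^b}{(r')^b}\Big)\Big]\le c\,\omega(r/t_1)\,\omega(r'/t_2)\,.
\end{equation}
We use this together with $1-\ex^{-t^2}\le1\wedge t^2\le1\wedge t^b$.

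In this section, sums over $m$ extend over $m\in\cM$ with $m\le m_0$. Put $q_m=\exp(-p/(2^{d+2}m))$ and
\[
e_m(z)=m^{1/k-1/2}\|z-P_mz\|_k\,,\qquad e(z)=\sum_mq_m^{1/2}e_m(z)\,.
\]
For fixed $t>0$ and $t'\ge0$ we have $\sum_mq_m^tm^{-t'}\le c\,p^{-t'}$. By (C2) and Minkowski's inequality, or subadditivity if $2b<1$, it follows that
\begin{equation}\label{eq:emom}
\E[e(X)^{2b}]+\E[e(Y)^{2b}]\le c\,p^{-2b\kappa}\,.
\end{equation}
Let $B_m$ be the union of the cubes in $\cP$ with volume $1/m$.

\begin{lemma}\label{lem:part}
Given $\cP$, the points $U_C$ are independent and $U_C$ is uniform on $C$. Moreover, $\P(u\in B_m)\le c\,q_m$ for $u\in B$, and for $z\in L^k(B)$,
\begin{gather}
\E[\|\wh z\|^2\mid\cP]=\|z\|^2,\qquad\E[\|\wh z-z\|^2]\le c\sum_mq_m\|z-P_mz\|^2,\label{eq:rec}\\
\E[(\|\wh z\|-\|z\|)^2]\le c\,e(z)^2.\label{eq:norm}
\end{gather}
\end{lemma}
\begin{proof}
Condition on $\cP$ and on the cube containing each $U_j$. The only further restriction is that every cube of $\cP$ with volume above $1/m_0$ has an empty child. So the configurations in different cubes are independent. Within a cube, the restriction depends only on which children are occupied and is invariant under permutations of the children. Hence $U_C$ is uniform. For $m<m_0$ the event $u\in B_m$ requires an empty child, which has probability at most $2^d\exp(-p'/(2^dm))\le c\,q_m$. Also $q_{m_0}\ge\ex^{-1/4}$. These facts imply \eqref{eq:rec}.

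For \eqref{eq:norm} we may assume $\|z\|>0$. Put $w_m=z-P_mz$ and
\[
z_m=P_mz+w_m\,\1(|w_m|\le\sqrt m\,e_m(z))\,,\qquad f=\sum_m\1_{B_m}z_m\,.
\]
Then $\|z_m\|\le2\|z\|$. The truncation level equals $m^{1/k}\|w_m\|_k$, so $\|z-z_m\|\le e_m(z)$. Consequently,
\[
\E[\|\wh z-\wh f\|^2]=\E[\|z-f\|^2]\le c\,e(z)^2.
\]
On a cube $C\subset B_m$ the oscillation of $f$ is at most $2\sqrt m\,e_m(z)$. For $U,U'$ iid uniform on $C$,
\[
\var(f(U)^2)=\tfrac12\E\big[(f(U)-f(U'))^2(f(U)+f(U'))^2\big]\le8m\,e_m(z)^2\,\E[f(U)^2]\,.
\]
Therefore $v:=\var(\|\wh f\|^2\mid\cP)\le8\sum_me_m(z)^2\|\1_{B_m}z_m\|^2$, and $\E[v]\le c\,e(z)^2\|z\|^2$.

If $\|f\|\ge\|z\|/2$, then $\E[(\|\wh f\|-\|f\|)^2\mid\cP]\le v/\|f\|^2\le4v/\|z\|^2$, and we pass from $f$ to $z$ by the triangle inequality. If $\|f\|<\|z\|/2$, then $\E[(\|\wh z\|-\|z\|)^2\mid\cP]\le2\|z\|^2\le8\|z-f\|^2$. Taking expectations proves \eqref{eq:norm}.
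\end{proof}

By (C2), \eqref{eq:rec} and Jensen's inequality, all three schemes satisfy
\begin{equation}\label{eq:recb}
\E[\|\wh X-X\|^b]+\E[\|\wh Y-Y\|^b]\le c\,p^{-b\sigma}\,.
\end{equation}
Let $\wh H$ be the quantity \eqref{eq:H} for the law of $(\wh X,\wh Y)$. In scheme (U) we take this law conditionally on the locations, so that $\wh H$ is random.

\begin{lemma}\label{lem:scale}
For all $r,r'>0$, with $H=H(r,r')$, $\wh H=\wh H(r,r')$ and $\eta=\eta_{\vep_0}(r,r')$,
\[
\E[|\wh H-H|]\le c\,\big(\eta+\sqrt{H\eta}\,\big)\,.
\]
\end{lemma}
\begin{proof}
Put $\phi_r=\Phi_r-\Phi_r(0)$. Then $\|\phi_r(x)-\phi_r(x')\|^2=2K_r(x-x')$, and $\sqrt H$ is the norm of the tensor $\cov(\phi_r(X),\phi_{r'}(Y))$.\\[1mm]
{\em Schemes {\rm (L)} and {\rm (I)}.} By (C1) and \eqref{eq:recb},
\[
\E[\|\phi_r(\wh X)-\phi_r(X)\|^2]\le c\,\omega(r/\vep_0)\,,\qquad\E[\|\phi_r(\wh X)\|^2+\|\phi_r(X)\|^2]\le c\,\omega(r)\,,
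\]
and likewise for $Y$. Bilinearity and the Cauchy--Schwarz inequality give $|\wh H^{1/2}-H^{1/2}|\le c\sqrt\eta$, which implies the claim.\\[1mm]
{\em Scheme {\rm (U)}.} Here $\E$ refers to the locations. Write $z=x-x'$, $K=K_r(z)$ and $\wh K=K_r(\wh z)$. Define $K',\wh K'$ in the same way from $y-y'$ and $r'$. Since $z\mapsto\wh z$ is linear,
\[
\wh H-H=\Delta^2[(\wh K-K)K']+\Delta^2[K(\wh K'-K')]+\Delta^2[(\wh K-K)(\wh K'-K')]=:I_1+I_2+I_3\,.
\]
Put $\delta=1\wedge(e(z)/r)^2$ and $\delta'=1\wedge(e(y-y')/r')^2$. The function $(1-\ex^{-t^2})^{1/2}$ is bounded and Lipschitz, so \eqref{eq:norm} yields
\begin{equation}\label{eq:Kdiff}
\E[|\wh K-K|]\le c\,(\sqrt{K\delta}+\delta)\,.
\end{equation}
The locations for $X$ and $Y$ are independent. By \eqref{eq:Kdiff}, \eqref{eq:cs} and \eqref{eq:emom},
\[
\E[|I_3|]\le c\,\mu^2[K\delta'+\delta K'+\delta\delta']\le c\,\eta\,.
\]
By symmetry it remains to bound $I_1$. If $r\le\vep_0$, then $|I_1|\le\mu^2[K']\le c\,\eta$. If $b\le1$, then \eqref{eq:Kdiff} is at most $c\,(1\wedge(e(z)/r)^b)$, and \eqref{eq:cs} gives $\E[|I_1|]\le c\,\eta$. So assume $r>\vep_0$ and $b>1$. Write
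\[
\wh K-K=r^{-2}\,\ex^{-\|z\|^2/r^2}\big(\|\wh z\|^2-\|z\|^2\big)-\Lambda\,.
\]
Convexity gives $\Lambda\ge0$, and a Taylor expansion in $\|\wh z\|$ gives $\Lambda\le2(\|\wh z\|-\|z\|)^2/r^2$. The first term is centered, so $\E[\Lambda]\le1$ as well. Hence $\E[\Lambda]\le c\,\delta$, and $\Lambda$ contributes at most $c\,\eta$ to $\E[|I_1|]$.

In the contribution of the first term we may replace $K'$ by $-\langle\phi_{r'}(y),\phi_{r'}(y')\rangle$, by \eqref{eq:vanish}. This contribution then equals $-r^{-2}\int_B(\wh G-G)\,du$, where
\[
G(u)=\Delta^2[\Psi\,z(u)^2]\,,\qquad\Psi=\ex^{-\|x-x'\|^2/r^2}\langle\phi_{r'}(y),\phi_{r'}(y')\rangle\,.
\]
Consider the function
\[
x\mapsto\int\Psi\,\Delta(dx',dy')=\Big\langle\Phi_r(x)\otimes\phi_{r'}(y),\int\Phi_r\otimes\Phi_{r'}\,d\Delta\Big\rangle\,.
\]
It is Lipschitz on $L^2(B)$ with constant $r^{-1}\sqrt{2H}\,\|\phi_{r'}(y)\|$. Its gradient is $-2r^{-2}D_{x,y}$, where $D_{x,y}=\int\Psi\,(x-x')\,\Delta(dx',dy')$. Thus
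\begin{equation}\label{eq:grad}
\|D_{x,y}\|\le r\sqrt H\,\|\phi_{r'}(y)\|\,.
\end{equation}
We have $z^2-(P_mz)^2=(z-P_mz)(z+P_mz)$, and $\Psi$ is symmetric in $(x,y)$ and $(x',y')$. Therefore $G$ differs from
\[
G_m=2\int(x-P_mx)\,(D_{x,y}+P_mD_{x,y})\,\Delta(dx,dy)
\]
by a function which is constant on each $m$-cell. Define $a\in[1,2]$ by $1/a=1/2+1/k$. H\"older's inequality gives $m^{1/a-1}\|G_m\|_a\le4\int e_m(x)\|D_{x,y}\|\,d\mu$.

For independent centered variables $Z_j$, the von Bahr--Esseen inequality \cite{bahr} states that $\E[|\sum_jZ_j|^a]\le2\sum_j\E[|Z_j|^a]$. We apply it given $\cP$, replacing $G$ by $G_m$ on $B_m$, and obtain
\[
\E\Big[\Big|\int_B(\wh G-G)\,du\Big|^a\Big]\le c\sum_mm^{1-a}\,\E[\|\1_{B_m}G_m\|_a^a]\le c\sum_mq_m\,m^{1-a}\|G_m\|_a^a\,.
\]
Now use $q_m^{1/a}\le q_m^{1/2}$, \eqref{eq:grad} and \eqref{eq:emom} with $b>1$:
\[
r^{-2}\,\E\Big[\Big|\int_B(\wh G-G)\,du\Big|\Big]\le\frac{c\sqrt H}r\int e(x)\,\|\phi_{r'}(y)\|\,d\mu\le c\,\frac{\vep_0}r\sqrt{H\,\omega(r')}\le c\sqrt{H\eta}\,.\qedhere
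\]
\end{proof}

We can now prove the proposition. Since $b>\beta$,
\[
\bar\eta:=\int_R^\infty\!\!\int_R^\infty\eta_{\vep_0}\,d\tau\,d\tau\le c\,\vep_0^\beta\,(1\wedge(\vep_0/R))^{b-\beta}\,.
\]
Let $\wh T=\iint\wh H\,d\tau\,d\tau$ be the distance covariance of $(\wh X,\wh Y)$, conditional on the locations in scheme (U). As $\wh H\ge0$, Lemma~\ref{lem:scale} and the inequalities of Markov and Cauchy--Schwarz give
\begin{equation}\label{eq:That}
\P(\wh T<T_{>R}/2)\le c\,\big(\bar\eta/T_{>R}+(\bar\eta/T_{>R})^{1/2}\big)\,.
\end{equation}
By Schoenberg's theorem \cite{schoenberg} there is a Hilbert space valued map $\phi$ with $\phi(0)=0$ and $\|\phi(x)-\phi(x')\|^2=\|x-x'\|^\beta$. Then $\wh T=4\|\Sigma\|^2$ and $T_{n,\beta}(\wh X,\wh Y)=4\|\Sigma_n\|^2$, where $\Sigma$ and $\Sigma_n$ are the true and the empirical cross-covariance of $\phi(\wh X)$ and $\phi(\wh Y)$.

For all $i,j$ we have $\E[\|\wh X_i\|^\beta\|\wh Y_j\|^\beta]\le c$. In scheme (L) this follows from (C). In the other schemes it follows from (C1), \eqref{eq:rec} and the independence of the locations for $X$ and $Y$. The variance formula for iid sums now gives $\E[\|\Sigma_n-\Sigma\|]\le c\,n^{-1/2}$.

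The mean of $\|\Sigma_n\|^2$ over all permutations equals $(n-1)^{-1}$ times the product of the total empirical variances of $\phi(\wh X)$ and $\phi(\wh Y)$. By Markov's inequality the critical value therefore has expectation at most $c/n$. If $T_{>R}$ is a large multiple of $n^{-1}+\bar\eta$, these two bounds and \eqref{eq:That} show that, with probability at least $1-\alpha$, the statistic exceeds $T_{>R}/4$ and the critical value does not.\qed

\section{Proof of Proposition~\ref{prop:fine}}\label{sec:proof2}
We first show that a Poisson sample of a large intensity $\lambda$ would reproduce the Gaussian kernel. Analytic continuation then takes us back to the available intensity.

\begin{lemma}\label{lem:trunc}
Let $A\ge1$, $m\in\cM$, $\lambda\ge128Am$ and $r>0$. For $z\in L^k(B)$ put $t=8\lambda^{1/k-1/2}\|z-P_mz\|_k/r$. Then
\[
0\le\exp\Big(-\lambda\int_Bg\Big(\frac{z(u)}{r\sqrt\lambda}\Big)du\Big)-\exp(-\|z\|^2/r^2)\le\ex^{-A}+1\wedge t^2\,.
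\]
\end{lemma}
\begin{proof}
Put $f=z/(r\sqrt\lambda)$, $v=f-P_mf$ and $I=\lambda\int v^2\,\1(|v|>1/8)$. The two exponents are $\lambda\int g(f)\le\lambda\int f^2$, which gives the first inequality.

Suppose that $|P_mf|\le1/4$ everywhere. Where $|f|>1/2$ we then have $|v|>1/4$ and $|f|\le2|v|$, so the exponents differ by at most $4I$. Otherwise $|P_mf|>1/4$ on some cell. Either $|v|>1/8$ on at least half of this cell, and then $I\ge\lambda/(128m)\ge1$. Or $|f|>1/8$ on at least half of it, and then $\lambda\int g(f)\ge A$. In all cases the difference is at most $\ex^{-A}+1\wedge4I$.

For $k<\infty$ we have $4I\le8^k\lambda\|v\|_k^k=t^k$. For $k=\infty$ we have $I=0$ unless $t>1$.
\end{proof}

\noindent{\bf 1.} {\em Choice of the scales.} Put $b'=(\beta+b)/2$, $\omega_*(t)=1\wedge t^{-b'}$ and
\[
\vartheta(r,r')=\omega_*\big((r\wedge r')/\vep\big)\,\omega_*(r\vee r')\,.
\]
Then $\iint\vartheta\,d\tau\,d\tau\le c\,\vep^\beta$. Let $c_1$ be a large constant, to be fixed in step 2. If the constant in the hypothesis is large enough, there are $r,r'$ with $r\wedge r'\le R$ and $H(r,r')>c_1\vartheta(r,r')$. By symmetry we may assume $r\le r'$. The constants $c$ below do not depend on $c_1$.

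We always have $H(r,r')\le\mu^2[K_{r'}(y-y')]\le c\,\omega(r')$. Hence
\[
\omega_*(r/\vep)\,(1\vee r')^{b-b'}\le c/c_1\le\ex^{-2}.
\]
It follows that $r/\vep\ge\ex$ and $(1\vee r')^{b-b'}\le(r/\vep)^{b'}$. So $A=-\log\vartheta(r,r')$ satisfies
\begin{equation}\label{eq:A}
2\le A\le c\log(r/\vep)\le c\,a_1L\,.
\end{equation}
{\bf 2.} {\em A large intensity.} Put
\[
\ell=\frac{a_0L}{\pi A}\,,\qquad\lambda=\frac{\ell p}8\,,\qquad h=r\sqrt\lambda\,,\qquad h'=r'\sqrt\lambda\,.
\]
By \eqref{eq:A} and $p\ge L$ we can choose $a_1$ so small that $\ell\ge2$, $\lambda\ge128A$ and $r'\le\ex^L$. Then $\vep\sqrt p/2\le h\le h'\le p\,\ex^L$. Let $m\in\cM$ be maximal with $128Am\le\lambda$. Then
\[
\lambda^{1/k-1/2}m^{-\sigma}\le c\,\lambda^{-\kappa}A^\sigma\le c\,\vep A^3\,.
\]
By \eqref{eq:vanish}, $F(\ell,h,h')=\Delta^2[\tilde K\tilde K']$, where $\tilde K=1-\exp(-\lambda\int g((x-x')/h))$ and $\tilde K'$ is its analog for $y-y'$ and $h'$. With $K=K_r(x-x')$ and $K'=K_{r'}(y-y')$ we have
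\[
0\le KK'-\tilde K\tilde K'\le(K-\tilde K)K'+K(K'-\tilde K')\,.
\]
Lemma~\ref{lem:trunc}, (C2) and \eqref{eq:cs} therefore yield
\[
|F(\ell,h,h')-H(r,r')|\le c\,\big(\ex^{-A}+\eta_{\vep A^3}(r,r')\big)\le c\,\big(\ex^{-A}+(\vep A^3/r)^b\,\omega(r')\big)\le c\,\ex^{-A}.
\]
The second inequality uses $r\le r'$, and the third uses \eqref{eq:A} and $b'<b$. Since $H(r,r')>c_1\ex^{-A}$, we can fix $c_1$ so that $F(\ell,h,h')\ge4\ex^{-A}$.\\[1mm]
{\bf 3.} {\em Analytic continuation.} The function $f(w)=F(w,h,h')/4$ is analytic on ${\rm Re}\,w>0$, and $|f|\le1$ there. We use the two-constants theorem \cite[Section 4.3]{ransford}: if an analytic function is bounded by $1$ in a simply connected proper subdomain of the plane, and by $M\le1$ on a part of the boundary, then its modulus at a point is at most $M^\varpi$, where $\varpi$ is the harmonic measure of this part seen from the point.

Take the half-plane ${\rm Re}\,w>1/2$ slit along $(1/2,1]$. The map $w\mapsto((2w-1)^2-1)^{1/2}$ sends it conformally onto the right half-plane, and the slit corresponds to $[-i,i]$. The harmonic measure of the slit seen from $\ell$ is thus
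\[
\frac2\pi\arcsin\frac1{2\ell-1}\ge\frac1{\pi\ell}\,.
\]
Since $f(\ell)\ge\ex^{-A}$, we conclude that $\max_{w\in[1/2,1]}|f(w)|\ge\ex^{-\pi\ell A}=\zeta$.\\[1mm]
{\bf 4.} {\em Rounding.} Since $|tg'(t)|\le c\,g(t)$ and $t\ex^{-t}\le1$, the function $F$ is Lipschitz in $(w,\log h,\log h')$ for $w\in[1/2,1]$, with a constant depending only on $g$. Also $|\log h|+|\log h'|\le c\log n\le Q$ for large $L$. Round the maximizing $w$, $\log h$ and $\log h'$ upwards to multiples of $1/Q$. We obtain $\theta\in\Theta$ with $|F(\theta)|\ge4\zeta-c/Q\ge3\zeta$.\qed

\section{Proof of Proposition~\ref{prop:centres}}\label{sec:proof3}
\noindent{\bf 1.} {\em The test.} Let $m\in\cM$ be minimal with $m\ge pQ$. We identify a pair $v=(v',v'')$ of step functions on the $m$-cells with a vector in $\R^{2m}$, with Euclidean norm $|v|$. The first $2Q$ copies provide the {\em centers} $(x_0,y_0)=(\wh X_i,\wh Y_j)$, $i,j\le2Q$. The other copies are divided into $n'\asymp n$ pairs.

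Fix a center and $\theta\in\Theta$. Let $S_i,S_i'$ be the functionals $S,S'$ built from the locations and Poisson variables of copy $i$. For a pair $(i,j)$ and $|v|\le Q$ define
\begin{gather*}
S_{ij}(v)=S_i(X_i-x_0-hv')+S_j'(Y_j-y_0-h'v'')\,,\\
G_{ij}(v)=\ex^{-S_{ij}(v)}\,\1(S_{ij}(0)\le Q^2)\,,\qquad W(v)=G_{ii}(v)-G_{ij}(v)\,.
\end{gather*}
Exchanging $(Y_i,S_i')$ and $(Y_j,S_j')$ changes the sign of $W$. Under independence, $W$ is therefore symmetric given the first $2Q$ copies. We apply Lemma~\ref{lem:sign} conditionally on these copies, with $\alpha'=\alpha/(4Q^2\#\Theta)$, and reject if $\Gamma>\Gamma^*/\alpha'$ for some center and some $\theta$. This test has level $\alpha$.\\[1mm]
{\bf 2.} {\em A good center.} Take $\theta$ from \eqref{eq:signal} and put
\[
D(x',y')=\int\cK_\theta(x-x',y-y')\,\Delta(dx,dy)\,.
\]
Then $|D|\le1$ and $|\int D\,d\Delta|\ge3\zeta$. So the event $|D|\ge\zeta$ has probability at least $\zeta/2$ under $P_{X,Y}$ or under $P_X\otimes P_Y$. Let $t=c\,\zeta^{-1/b}$ with $c$ large. By (C2), \eqref{eq:recb} and Markov's inequality, the bounds
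\begin{equation}\label{eq:good}
\|z-P_mz\|\le t\,m^{-\sigma},\qquad\|z-\wh z\|\le t\,p^{-\sigma},\qquad z\in\{x',y'\}\,,
\end{equation}
fail with probability at most $\zeta/4$ under either law. The first $2Q$ copies contain $Q$ independent draws from each law. Hence, with probability at least $1-\ex^{-Q\zeta/4}\to1$, some $(x',y')=(X_i,Y_j)$, $i,j\le2Q$, satisfies both $|D(x',y')|\ge\zeta$ and \eqref{eq:good}. We condition on the first $2Q$ copies, assume this event, and take the corresponding center.

Choose $v'=(P_mx'-x_0)/h$ and $v''=(P_my'-y_0)/h'$. By the hypotheses and the choice of $a_0$,
\[
t_*:=t\,p^{-\sigma}/\vep\le c\,L^2\,\ex^{\sigma L/100}\,.
\]
We have $P_mx_0=x_0$, $P_my_0=y_0$, $h\wedge h'\ge\vep\sqrt p/2$ and $Q\ge\ex^{L/25}$. So \eqref{eq:good} gives $|v|^2\le c\,Q\,t_*^2\le Q^2$ for large $L$. Three errors separate $\E[W(v)]$ from $D(x',y')$.
\begin{itemize}
\item The function $\sqrt g$ is Lipschitz, so $\cK_\theta$ is Lipschitz on $L^2\times L^2$ with constant $c\sqrt p/(h\wedge h')\le c/\vep$. Replacing $(x',y')$ by $(P_mx',P_my')$ thus changes $D$ by at most $c\,t_*Q^{-\sigma}=o(\zeta)$.
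\item The error from \eqref{eq:unbiased} is $O(\ex^{-p/4})=o(\zeta)$.
\item Since $\gamma_w(\cdot)\asymp1\wedge(\cdot)^2$, we have $S_{ij}(0)\le c\,S_{ij}(v)+c\,Z$, where $Z$ is the sum of the squared values of $v',v''$ at the locations used. The same holds for $S_{ii}$. As $\E[Z]\le p|v|^2/m\le Q$, the indicators change the expectation by at most $2\ex^{-Q^2/c}+c/Q=o(\zeta)$.
\end{itemize}
Therefore $|\E[W(v)]|\ge\zeta/2$ for large $L$.\\[1mm]
{\bf 3.} {\em The critical value.} We claim that
\begin{equation}\label{eq:rad}
\E[\Gamma^*]\le c\,Q^2(\log n)^{3/2}\,n^{-1/2}\,.
\end{equation}
It is important that no power of $m$ appears here, since $m$ may exceed $n$. The terms $G_{ii}$ and $G_{ij}$ are treated separately and in the same way. Condition on the data, index the pairs by $l$, and keep only those whose indicator equals one. The exponent for pair $l$ has the form
\[
s_l(v)=\sum_{C=1}^{2m}\ \sum_{u\in I_{lC}}\gamma_w(t_u-v_C)\,,\qquad s_l(0)\le Q^2\,.
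\]
Here $I_{lC}$ indexes the locations belonging to coordinate $C$ of $v$, and the numbers $t_u$ do not depend on $v$. Let $N_*=\max_{l,C}\#I_{lC}$. Each count is bounded by a binomial variable with mean at most one, so $\E[N_*]\le c\log(nm)\le c\log n$.

The contraction principle \cite[Theorem 4.12]{ledoux} states that applying $1$-Lipschitz functions vanishing at zero to the coordinates of a set at most doubles its Rademacher average $\E[\sup|\sum_l\chi_lx_l|]$. Applied to the functions $x\mapsto\ex^{-(s_l(0)+x)_+}-\ex^{-s_l(0)}$, it gives
\[
\E_\chi\Big[\sup_v\Big|\sum_l\chi_l\ex^{-s_l(v)}\Big|\Big]\le\sqrt n+2\,\E_\chi\Big[\sup_v\Big|\sum_l\chi_l\,(s_l(v)-s_l(0))\Big|\Big]\,.
\]
The function $\gamma_w''$ is smooth with compact support. Hence $\gamma_w''(x)=\int\ex^{i\xi x}f_w(\xi)\,d\xi$ with $\int|f_w|\le c$, uniformly in $w$. By Taylor's formula in each $v_C$ and $\sum_Cv_C^2\le Q^2$, the last supremum is at most
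\[
Q\Big(\sum_C\Big(\sum_l\chi_l\sum_{u\in I_{lC}}\gamma_w'(t_u)\Big)^2\Big)^{1/2}+Q^2\int|f_w(\xi)|\,\max_C\Big|\sum_l\chi_l\sum_{u\in I_{lC}}\ex^{i\xi t_u}\Big|\,d\xi\,.
\]
Since $(\gamma_w')^2\le c\,\gamma_w$, the mean of the first term over the signs is at most
\[
c\,Q\,\Big(N_*\sum_ls_l(0)\Big)^{1/2}\le c\,Q^2\sqrt{nN_*}\,.
\]
By Hoeffding's inequality and a union bound, the mean of the second term is at most $c\,Q^2N_*\sqrt{n\log(2m)}$. This proves \eqref{eq:rad}.

Finally, $1/\alpha'\le c\,Q^7$. Given a good center, Lemma~\ref{lem:sign} bounds the probability of accepting by $c\,Q^9(\log n)^{3/2}n^{-1/2}\zeta^{-1}$. This tends to zero because $9/25+1/100<1/2$.\qed

\appendix
\section{Two distributions with matching moments}
\begin{lemma}\label{lem:dual}
There is an absolute constant $c$ with the following property. For each integer $D\ge3$ there are probability measures $\Pi_0,\Pi_1$ on $\{0,\dots,D^2\}$ whose moments agree up to order $D$, whose second moments are at most $c$, and which satisfy $\Pi_0(\{0\})=0$ and $\Pi_1(\{0\})\ge1/c$.
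\end{lemma}
\begin{proof}
We follow \cite{spalek}, adding nodes to obtain a finite second moment. Let $\mathcal S=\{0,2,3,5\}\cup\{j^2:1\le j\le D\}$. For $x\in\mathcal S$ let $\lambda_x$ be proportional to $\prod_{y\in\mathcal S\setminus\{x\}}(x-y)^{-1}$, with $\lambda_0=1$. These are the weights of a divided difference, so $\sum_x\lambda_xx^j=0$ for $0\le j\le D$. For $x\ne0$,
\[
|\lambda_x|=\prod_{y\in\mathcal S\setminus\{0,x\}}\frac y{|y-x|}\,.
\]
For $x\in\{2,3,5\}$ this is bounded in $D$, since $\prod_{i\ge1}|1-x/i^2|$ converges to a positive number. For $x=j^2$ the other squares contribute
\[
\prod_{i\le D,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(D!)^2}{(D-j)!\,(D+j)!}\le2\,,
\]
and the nodes $2,3,5$ contribute at most $c\,j^{-6}$. Hence $\sum_x(1+x^2)|\lambda_x|\le c$. Let $\Pi_1$ and $\Pi_0$ be the normalized positive and negative parts of $(\lambda_x)$.
\end{proof}

\end{document}
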